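# Box-constrained vector optimization: a steepest descent method analysed by telescoping sums

Claude

*Autonomous unpublished manuscript*

**Summary.** We give an elementary proof of the convergence theorem of Miglierina, Molho and Recchioni for their steepest descent method on a box. One identity for a single iteration is summed in two ways. Suppose first that the objectives are continuously differentiable, the stopping tolerance $\epsilon$ is positive, and the step size is small in terms of $\epsilon$. Then the weighted objective decreases at every step and the method stops at an $\epsilon$-critical point. This implies the original theorem. For $\epsilon=0$ the original statement is false, as we show by examples. Its main conclusion, that every accumulation point is critical, does hold for small step sizes if at least one objective has a Lipschitz gradient. The associated continuous dynamics is also treated, for continuously differentiable objectives.

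**Keywords:** Multi-objective optimization problems, critical points, descent functions, multiplicative weights.

## 1 Introduction

We write $x^Ty$ for the scalar product of $\mathbf R^n$, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. Inequalities between vectors are componentwise. Given $l<u$ in $\mathbf R^n$, put
$$B=\{x\in\mathbf R^n \mid l\le x\le u\},\qquad \Lambda=\Big\{\lambda\in\mathbf R^s \;\Big|\; \lambda\ge0,\ \sum_{i=1}^s\lambda_i=1\Big\}.$$
Throughout the paper $F=(F_1,\dots,F_s)^T$ is continuously differentiable on an open set containing $B$, and the problem under study is
$$\min_{x\in B}F(x).\tag{1}$$
Let $D(x)$ be the diagonal matrix with entries $(x_j-l_j)(u_j-x_j)$. For $(x,\lambda)\in B\times\Lambda$ we set
$$q_i(x)=D(x)\nabla F_i(x),\qquad g(x,\lambda)=\sum_{i=1}^s\lambda_iq_i(x),\qquad \sigma(x)=\min_{\mu\in\Lambda}\|g(x,\mu)\|.$$

**Definition 1.** *A point $x\in B$ is critical for (1) if $\sigma(x)=0$, and $\epsilon$-critical if $\sigma(x)\le\epsilon$. A pair $(x,\lambda)\in B\times\Lambda$ is critical if $g(x,\lambda)=0$.*

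Miglierina, Molho and Recchioni [7] look for critical points by an iteration, called Algorithm A, which updates a point $x^k$ and a weight vector $\lambda^k$ together. It uses a sufficiently small constant step size $h$ and stops when $\sigma(x^k)\le\epsilon$. Their main result [7, Theorem 2] makes three assertions about an infinite sequence generated by the algorithm:

- $(a_1)$ it has a feasible accumulation point;
- $(b_1)$ the values $(\lambda^k)^TF(x^k)$ are strictly decreasing;
- $(c_1)$ all its accumulation points are critical pairs.

The argument in [7] shows that the iteration map is closed and then invokes Zangwill's global convergence theorem. We need neither step. Both of our convergence proofs consist in adding up the one-step identity (7) below.

The statement in [7] does not specify $\epsilon$, and the two possible cases behave differently.

For $\epsilon>0$ we prove the theorem under its original hypotheses, with $h$ small in terms of $\epsilon$. In fact Theorem 2 below shows that $(b_1)$ holds at every step performed and that the algorithm stops. No infinite sequence occurs, so $(c_1)$ is then vacuous.

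For $\epsilon=0$ the theorem cannot be proved as printed. However small $h$ is, $(b_1)$ can fail for quadratic objectives and $(c_1)$ can fail for continuously differentiable ones. Theorem 3 proves $(a_1)$ and $(c_1)$ for small $h$ when one of the gradients, say $\nabla F_i$, is Lipschitz. It replaces the function in $(b_1)$ by
$$V(x,\lambda)=F_i(x)-\frac1h\log\lambda_i .\tag{2}$$

These remarks concern the working paper [7]; we have not compared them with the text of its journal version [8].

We recall where the ingredients come from. Common descent directions are studied in [6], their Hölder continuity in [9], and the corresponding dynamics for convex objectives in [1]. Methods that update points and weights together are analysed in [5], [10], with projected weights, and in [4], with exponential weights. These papers treat other recursions, without a box, and assume more than continuity of the gradient of every objective.

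The closest argument we know is that of Chayti, Mirrokni and Jaggi [4]. They combine a descent inequality with a mirror descent bound in terms of the Kullback–Leibler divergence, and obtain a bound on the average residual. The term $-\log\lambda_i$ in (2) is this divergence at a vertex of $\Lambda$. We estimate it as Cesa-Bianchi, Mansour and Stoltz [3] do for their Prod algorithm. What we add is the observation that, for Algorithm A, the unwanted terms cancel and (2) decreases at each step.

Section 2 deals with the continuous dynamics. Section 3 contains the convergence theorems and their proofs. Section 4 gives the examples for $\epsilon=0$.

## 2 The dynamics on the box

Fix $C\ge1$ such that, for all $i,j$ and all $x\in B$,
$$u_j-l_j\le C,\qquad \|D(x)\|\le C,\qquad \|q_i(x)\|\le C,\qquad |F_i(x)|\le C .$$
Then $\|g\|\le C$ on $B\times\Lambda$, and
$$\big|\big(D(x)g(x,\lambda)\big)_j\big|\le C^2\min\{x_j-l_j,\;u_j-x_j\}.\tag{3}$$
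Let $m(x)$ be the point of least norm in the convex hull of $q_1(x),\dots,q_s(x)$, so that $\sigma(x)=\|m(x)\|$. The next lemma is known (compare [6], [9]).

**Lemma 1.** *For $x\in B$ and $\lambda\in\Lambda$ we have $g(x,\lambda)^Tm(x)\ge\sigma(x)^2$. The functions $m$ and $\sigma$ are continuous on $B$.*

*Proof.* The function $t\mapsto\|m(x)+t(g(x,\lambda)-m(x))\|^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is nonnegative, which is the stated inequality.

Now let $y\in B$ and $\rho=\max_i\|q_i(x)-q_i(y)\|$, and write $m(y)=g(y,\lambda)$ with $\lambda\in\Lambda$. Since $\|m(y)-g(x,\lambda)\|\le\rho$, the inequality gives $m(x)^T(m(x)-m(y))\le C\rho$. Exchanging $x$ and $y$ and adding, we get $\|m(x)-m(y)\|^2\le2C\rho$. ∎

The continuous counterpart of Algorithm A is the Cauchy problem
$$\frac{dx}{dt}=-D(x)m(x),\qquad x(0)\in\operatorname{int}B.\tag{4}$$
The following result is [7, Theorem 1]. We prove it by the classical argument of Barbălat [2], which does not require uniqueness of solutions.

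**Theorem 1.** *Problem (4) has a solution, and every maximal solution has these properties:*

*(a) it is defined on $[0,+\infty)$;*

*(b) it remains in $\operatorname{int}B$;*

*(c) $\frac{d}{dt}F_i(x(t))\le-\sigma(x(t))^2$ for all $i$, so each $F_i$ decreases strictly while $x(t)$ is not critical;*

*(d) all its limit values as $t\to+\infty$ are critical.*

*Proof.* Local solutions exist by Lemma 1 and Peano's theorem. By (3), each of the functions $y=x_j-l_j$ and $y=u_j-x_j$ satisfies $y'\ge-C^2y$, so $y(t)\ge y(0)e^{-C^2t}$. On a bounded time interval the solution therefore stays in a compact subset of $\operatorname{int}B$, and it can be continued. This gives (a) and (b).

Assertion (c) follows from Lemma 1, because $\frac d{dt}F_i(x(t))=-q_i(x(t))^Tm(x(t))$.

By (c), the integral of $\sigma(x(t))^2$ over $[0,+\infty)$ is at most $2C$. The integrand is uniformly continuous, since $\|dx/dt\|\le C^2$ and $\sigma$ is continuous on a compact set. If it exceeded some $c>0$ at arbitrarily large times, it would exceed $c/2$ on infinitely many disjoint intervals of a fixed length, which is impossible. Hence $\sigma(x(t))\to0$, and (d) follows. ∎

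## 3 Convergence of the computational method

Write $g^k=g(x^k,\lambda^k)$ and $z_i^k=(q_i(x^k)-g^k)^Tg^k$. The recursion [7, (37)] is
$$x^{k+1}=x^k-hD(x^k)g^k,\qquad \lambda_i^{k+1}=\lambda_i^k\,(1-h^2z_i^k),\quad i=1,\dots,s.\tag{5}$$
Indeed, the matrix $M_F$ of [7] has entries $q_i^Tq_j$, so that $(M_F\lambda)_i-\lambda^TM_F\lambda=(q_i-g)^Tg$. Algorithm A runs as follows.

*Step 1.* Take $x^0\in\operatorname{int}B$, $\lambda^0=(1/s,\dots,1/s)^T$ and $k=0$.

*Step 2.* Stop if $\sigma(x^k)\le\epsilon$.

*Step 3.* Apply (5), increase $k$ by one and return to Step 2.

In [7, (34)] the step size is the smaller of a sufficiently small $\delta>0$ and a positive constant determined by $F$ and $B$. Our results cover every $h$ below a threshold independent of $x^0$, so they include that choice.

**Lemma 2.** *Let $0<h\le1/(2C^2)$, and start (5) as in Step 1. For all $k$ and $i$ we have $x^k\in\operatorname{int}B$, $\lambda^k\in\Lambda$, $\lambda_i^k>0$, and*
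$$\sum_{j=1}^s\lambda_j^kz_j^k=0,\qquad |z_i^k|\le2C\|g^k\|,\qquad h^2|z_i^k|\le\tfrac12,\qquad\|x^{k+1}-x^k\|\le hC\|g^k\|.\tag{6}$$

*Proof.* We use induction on $k$. If $(x^k,\lambda^k)\in B\times\Lambda$, then (6) is immediate from the definitions and the choice of $C$. By (6), the next weights are positive and still have sum one. By (3), each coordinate of $x^k$ moves by at most half its distance from the nearer bound. ∎

Since $q_i(x^k)^Tg^k=\|g^k\|^2+z_i^k$, the change of each objective in one step is
$$F_i(x^{k+1})-F_i(x^k)=-h\|g^k\|^2-hz_i^k+r_i^k,\tag{7}$$
where, with $d^k=x^{k+1}-x^k$,
$$r_i^k=\int_0^1\big(\nabla F_i(x^k+td^k)-\nabla F_i(x^k)\big)^Td^k\,dt .$$
The only obstacle to descent at first order is the term $-hz_i^k$. We can remove it by averaging over $i$, or cancel it against the change of $\log\lambda_i^k$. Averaging gives the first theorem. Its proof is the expansion [7, (43)] with a uniform remainder.

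**Theorem 2.** *Let $\epsilon>0$. There is $\delta>0$, depending only on $F$, $B$ and $\epsilon$, such that for $0<h\le\delta$ and every $x^0\in\operatorname{int}B$:*

*(a) all iterates of Algorithm A lie in the compact set $B\times\Lambda$;*

*(b) every step performed satisfies $(\lambda^{k+1})^TF(x^{k+1})<(\lambda^k)^TF(x^k)-h\epsilon^2/2$;*

*(c) the algorithm stops at an $\epsilon$-critical point after at most $4C/(h\epsilon^2)$ steps.*

*In particular, [7, Theorem 2] holds for every positive tolerance, with this $\delta$.*

*Proof.* Let $\omega$ be a common nondecreasing modulus of continuity of the gradients $\nabla F_i$ on $B$. Choose $\delta\le1/(2C^2)$ so small that
$$C^2\omega(C^2\delta)+2C^3\delta\le\epsilon^2/2 .$$
Lemma 2 gives (a), together with the bounds $r_i^k\le hC^2\omega(C^2\delta)$ and $|z_i^k|\le2C^2$. Multiply (7) by $\lambda_i^k$, sum over $i$, and add $(\lambda^{k+1}-\lambda^k)^TF(x^{k+1})$. Using $\sum_i\lambda_i^kz_i^k=0$, we obtain
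$$\begin{aligned}(\lambda^{k+1})^TF(x^{k+1})-(\lambda^k)^TF(x^k)&=-h\|g^k\|^2+\sum_{i=1}^s\lambda_i^k\big(r_i^k-h^2z_i^kF_i(x^{k+1})\big)\\&\le-h\|g^k\|^2+h\epsilon^2/2 .\end{aligned}$$
A step is performed only when $\|g^k\|\ge\sigma(x^k)>\epsilon$, which proves (b). Since $\lambda^TF(x)$ takes its values in $[-C,C]$, summing (b) gives (c). ∎

As $\sigma$ is continuous, the points returned for a sequence of tolerances tending to zero can accumulate only at critical points. Cancellation against the logarithm gives criticality of the accumulation points of a single run, with a fixed step size.

**Theorem 3.** *Suppose that, for at least one index $i$, the gradient $\nabla F_i$ is $L$-Lipschitz on $B$. Define $V$ by (2) with this index, and let*
$$0<h\le\frac1{2C^2(L+2)} .$$
*Start (5) as in Step 1 and run it without a stopping test. Then:*

*(a) the sequence $(x^k,\lambda^k)$ has an accumulation point in $B\times\Lambda$;*

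*(b) $V(x^{k+1},\lambda^{k+1})\le V(x^k,\lambda^k)-\frac h2\|g^k\|^2$ for all $k$;*

*(c) $\sum_{k\ge0}\|g^k\|^2\le4C/h+2(\log s)/h^2$, and every accumulation point is a critical pair.*

*In particular, under these assumptions an infinite sequence generated by Algorithm A with $\epsilon=0$ satisfies $(a_1)$ and $(c_1)$, and $V$ decreases strictly along it.*

*Proof.* Assertion (a) follows from Lemma 2 and compactness.

For $|t|\le\frac12$ we have $-\log(1-t)\le t+t^2$. Indeed, the difference $t+t^2+\log(1-t)$ vanishes at $0$ and has derivative $t(1-2t)/(1-t)$. Taking $t=h^2z_i^k$ gives
$$-\frac1h\log\lambda_i^{k+1}+\frac1h\log\lambda_i^k\le hz_i^k+h^3(z_i^k)^2 .$$
Add this to (7). The terms $\pm hz_i^k$ cancel. Using $r_i^k\le\frac L2\|d^k\|^2$ and (6), we find
$$V(x^{k+1},\lambda^{k+1})-V(x^k,\lambda^k)\le-h\|g^k\|^2\Big(1-\frac{LC^2h}2-4C^2h^2\Big).$$
By the choice of $h$, each of the two subtracted terms is at most $\frac14$. This proves (b).

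Since $\lambda_i^k\le1$, we have $V(x^k,\lambda^k)\ge-C$, while $V(x^0,\lambda^0)\le C+(\log s)/h$. Summing (b) gives the bound in (c). Thus $g^k\to0$, and by continuity $g$ vanishes at every accumulation point.

Finally, if Algorithm A with $\epsilon=0$ never stops, then $\|g^k\|\ge\sigma(x^k)>0$ for all $k$, so the decrease in (b) is strict. ∎

## 4 Test problems

The following problems are treated exactly. In all of them $\epsilon=0$. They show why Theorem 3 has to differ from the statement in [7].

*Test 1) Assertion $(b_1)$ fails for quadratic objectives.* Let $B=[-1,1]^2$, write $x=(a,b)$, and take
$$F_1=\tfrac12(a^2+b^2)+(a+2),\qquad F_2=\tfrac12(a^2+b^2)-(a+2).$$
Let $x^0=(-\frac12,\frac12)$ and $0<h\le\frac14$. Put $p=\lambda_1-\lambda_2$ and $y=a+p$, so that
$$g=\big((1-a^2)y,\;(1-b^2)b\big)^T,\qquad \lambda^TF=\tfrac12(a^2+b^2)+p(a+2).$$
With a superscript $+$ for the next iterate, (5) reads
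$$a^+-a=-h(1-a^2)^2y,\qquad p^+-p=h(1-p^2)(a^+-a),\qquad b^+=\big(1-h(1-b^2)^2\big)b .$$
Hence $y^+=\theta y$ with $\theta=1-h(1-a^2)^2\big(1+h(1-p^2)\big)$.

The relations $-\frac12\le a<-p\le0$ hold at the start. They imply
$$0<1-h-h^2\le\theta\le1-\tfrac9{16}h,\qquad a^+>a,\qquad p^+>p,$$
so they persist. Consequently $y_k\to0$ and $|y_k|\ge\frac12(1-h-h^2)^k$.

Similarly $b_k\in(0,\frac12]$ and $b_k\to0$, so $b_{k+1}/b_k\to1-h$. Since $(1-h)^2<1-h-h^2$, it follows that $b_k^2/|y_k|\to0$. The algorithm never stops, because $\sigma(x^k)\ge(1-b_k^2)b_k>0$.

The increment of $\lambda^TF$ in one step is at least
$$(a^+-a)\big(y+h(1-p^2)(a^++2)\big)-\tfrac12b^2 .$$
Here $(1-p^2)(a^++2)\ge1$ and $a^+-a\ge\frac9{16}h|y|$. For all large $k$ we have $y_k\ge-h/2$, and the increment is at least $\frac9{32}h^2|y_k|-\frac12b_k^2>0$.

Thus $(\lambda^k)^TF(x^k)$ is eventually strictly *increasing*. This also contradicts [7, Lemma 5(c)], and it shows that $\delta$ in Theorem 2 must depend on $\epsilon$.

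*Test 2) Assertion $(c_1)$ can fail if no gradient is Lipschitz.* Let $B=[-1,1]$ and $F_i(x)=\frac23|x|^{3/2}$ for all $i$. The weights are constant, and
$$x^+=x-h(1-x^2)^2\operatorname{sgn}(x)\sqrt{|x|} .$$
For any $h>0$, the intermediate value theorem gives $c\in(0,1)$ with $2\sqrt c=h(1-c^2)^2$. Starting from $x^0=c$ we get $x^k=(-1)^kc$. Neither accumulation point is critical, since $\sigma(\pm c)=(1-c^2)\sqrt c>0$.

*Test 3) The factor $D$ is needed in the definition of a critical pair.* Formula (31) of [7] omits this factor, although the remark after (35) and formula (45) there require it. We have included it in Definition 1. Without it, take $B=[0,1]$ and $F_i(x)=x$ for all $i$. No pair would be critical, yet for $0<h\le1$ the algorithm generates an infinite sequence in $(0,1)$. This correction has no bearing on Theorem 2.
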